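# The Useful Width of RBMs: Singular Value Insights into Compression, Sample Complexity and the Bosonic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden layer of a Restricted Boltzmann Machine (RBM) can be enlarged indefinitely while the singular values $\lambda_i$ of its weight matrix $W$ stay bounded. We ask how much of that width the machine can use. We show that every binary RBM with $N$ visible units is reproduced, to any fixed accuracy in total variation, by one with $N\sum_i\lambda_i^2$ hidden units, up to a logarithmic factor. At small fixed error this is optimal up to logarithms whenever $\ln^2N\le\sum_i\lambda_i^2\le N$.

We then bound the largest singular value $\Lambda$ of the entrywise saturated matrix $4\tanh(W/4)$. For bounded $\lambda_1$, it approaches $\lambda_1$ as the individual weights become small. At small fixed error and up to logarithms, the worst-case width needed is $N^{3/2}$ under any fixed bound $\Lambda\le L<4$, and $N^2$ when $L>4$. The number of samples needed to learn the machine jumps at the same point, from $N^{5/2}$ to $N^3$. The value 4, at which the bosonic approximation to an RBM becomes unstable, is therefore an exact threshold for what binary RBMs can represent.

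## 1 Introduction

A generative model is usually sized by counting its parameters, although initialization and regularization control the norms of its weights. In an RBM the two can be far apart. Toledo-Marin, Maiti, Fox and Melko [1] describe the machine in the basis of singular vectors of its weight matrix, where at most $N$ pairs of reciprocal variables are coupled, however many hidden units there are. They use the singular values to discuss the rule of thumb that the hidden layer should be no larger than the visible one, and they observe similar trained spectra at very different widths. They also map the RBM to a system of bosons, which in the Gaussian approximation becomes unstable at $\lambda_c=4$ (at unit temperature). This suggests a question: *once the singular values are bounded, how many hidden units can an RBM make use of?*

Without a bound on the weights, RBMs are universal approximators, and the width required is exponential in $N$ [2, 3]. Martens et al. [4] give constructions and lower bounds for particular distributions, and Saito and Kato [5] give a pruning procedure. At the other extreme, Gaussian hidden units produce only pairwise interactions [6], which can be learned from order $N^2$ samples [7]. We know of no earlier result that determines the width or the sample complexity of binary RBMs from their singular values.

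We determine both, up to logarithms and at small fixed error. The Frobenius norm always limits the useful width, and this limit is attained by machines whose top singular value lies arbitrarily little above 4. Below the threshold, measured by the saturated singular value $\Lambda$, the useful width is smaller by a factor $\sqrt N$.

Several ideas are borrowed. Random subsampling of units goes back to Maurey and Barron [8]. Its improvement by discrepancy follows work on zonoids and kernel coresets [9, 10], and we use the Gram–Schmidt walk [11]. Below the threshold we rely on a Poincaré inequality of Guo, Spielman and Zhang [12]; see also [13]. Curie–Weiss blocks were used as bits by Galanis, Kalavasis and Kandiros [14] to prove *computational* hardness above a spectral threshold. Our lower bounds hold regardless of computing power.

Section 2 fixes notation and collects tools, and Section 3 states the results. Section 4 compresses wide machines, and Section 5 builds machines that cannot be compressed. We end with a discussion and conclusions.

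## 2 A brief introduction to wide Restricted Boltzmann Machines

An RBM with $N$ visible and $M$ hidden units has the visible law
$$p(v)\propto\sum_{h\in\{0,1\}^M}e^{a\cdot v+b\cdot h+v^tWh},\qquad v\in\{0,1\}^N .$$
Put $s=2v-1$, $J=W/4$ and $\phi=\ln\cosh$, and let $w_j$ be the columns of $J$. Then $p\propto e^F$ with
$$F(s)=\text{affine}(s)+\sum_{j=1}^M\phi(w_j\cdot s+\beta_j). \tag{1}$$
The affine part and the biases $\beta_j$ are arbitrary throughout. The *Gram matrix* $\Gamma=\sum_jw_jw_j^t$ has nonzero eigenvalues $\lambda_i^2/16$. With $\tanh$ applied entrywise and $\|\cdot\|$ the operator norm, define
$$\Lambda=4\|\tanh J\|,\qquad S_W=\sum_j\min\Big\{1,\sum_iW_{ij}^2\Big\}.$$
Since $\tanh^2x\ge\frac12\min\{1,x^2\}$,
$$S_W\le\sum_i\lambda_i^2,\qquad S_W\le2N\Lambda^2. \tag{2}$$
Let $r_1$ and $r_2$ be the largest Euclidean norms of a row and of a column of $J$. The bound $|x-\tanh x|\le|x|^3/3$ and Schur's test give
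$$\|J-\tanh J\|\le\tfrac13r_1r_2\max|J_{ij}|,\qquad\text{hence}\qquad|\Lambda-\lambda_1|\le\tfrac1{48}\lambda_1^2\max|W_{ij}|. \tag{3}$$

We write $d_{\rm TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. Constants $c,C>0$ depend at most on the bound $L$ introduced below. Asymptotic statements are for $N\to\infty$ at fixed $L$ and fixed error $\varepsilon$.

**Gaussian units.** As $k\to\infty$, $k\phi(t/\sqrt k)\to t^2/2$. So for $Q\succeq0$, the term $\frac12s^tQs$ is a uniform limit of sums of hidden units with Gram matrix $Q$ and weights tending to zero. Since $|s|^2$ is constant, an indefinite $Q$ can be replaced by $Q+\|Q\|I$. We use such terms freely in Section 5, because at each $N$ the approximation error can be made arbitrarily small.

**Width and samples.** To *learn* a class of laws to accuracy $\varepsilon$ is to output from independent samples, with probability at least $2/3$ for each law in the class, a law within $d_{\rm TV}$ distance $\varepsilon$ of it. The following is the standard argument of Yatracos.

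**Lemma 1.** *Let $N\ge2$ and $M\ge1$. If every law in a class is within $\varepsilon$ of an RBM with $M$ hidden units, the class can be learned to accuracy $4\varepsilon$ from $CNM\ln(NM)/\varepsilon^2$ samples.*

*Proof.* Regard the exponentials of the weights and biases, and the normalizing constant, as $O(NM)$ parameters. Then $p(v)$ is a polynomial of degree $O(NM)$ in these parameters and $v$. By [15], the sets $\{p>p'\}$ have VC dimension $D=O(NM\ln(NM))$. With $\mathcal N$ samples, the minimum distance estimate has error at most $3\varepsilon$ plus a nonnegative term of expectation $O(\sqrt{D/\mathcal N})$ [16]. Apply Markov's inequality. ∎

We use three more standard facts.

* **Packing.** A subset of $\{\pm1\}^k$ of density at least $1/2$ contains at least $\frac12e^{k/8}$ points that differ pairwise in at least $k/4$ places.
* **Fano's inequality.** Suppose $Z$ laws are pairwise more than $2\varepsilon$ apart, and each has relative entropy at most $\kappa$ with respect to a common law. With $\mathcal N$ samples, any estimator achieves accuracy $\varepsilon$ with worst-case probability at most $(\mathcal N\kappa+\ln2)/\ln Z$.
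* **Random signs.** A uniform $k\times n$ sign matrix with $k\ge n$ has norm at most $C\sqrt k$ with probability at least $1-e^{-n}$.

## 3 Useful width

Our first result holds at every temperature.

**Theorem 1.**

*(i) For $0<\varepsilon\le1$, every RBM is within $d_{\rm TV}$ distance $\varepsilon$ of an RBM with at most $CX\ln(2+X)$ hidden units. Here $X=NS_W/\varepsilon\le N\sum_i\lambda_i^2/\varepsilon$, and $C$ is absolute.*

*(ii) Fix $L>4$. For large $N$ and every $S\in[\ln^2N,N]$, there is an RBM with $\sum_i\lambda_i^2\le S$ and $\lambda_1,\Lambda\le L$ whose distance from every RBM with at most $NS/\ln^{54}N$ hidden units exceeds $1/240$.*

Now consider all RBMs with $N$ visible units, any number of hidden units and $\Lambda\le L$. Their *useful width* $M_*$ is the least $M$ such that each is within $\varepsilon$ of an RBM with $M$ hidden units and unrestricted weights. Let $\mathcal N_*$ be the least number of samples from which this class can be learned to accuracy $\varepsilon$.

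**Theorem 2.** *For every $L>0$ with $L\ne4$ there is $\varepsilon_0>0$ such that the following holds for each fixed $\varepsilon\le\varepsilon_0$ and all large $N$.*

*(a) If $L<4$, then*
$$\frac{cN^{3/2}}{\varepsilon\ln N}\le M_*\le\frac{CN^{3/2}}{\varepsilon},\qquad\frac{cN^{5/2}}{\varepsilon^3}\le\mathcal N_*\le\frac{CN^{5/2}\ln N}{\varepsilon^3}.$$

*(b) If $L>4$, then*
$$\frac{N^2}{\ln^{54}N}\le M_*\le\frac{CN^2\ln N}{\varepsilon},\qquad\frac{N^3}{\ln^{54}N}\le\mathcal N_*\le\frac{CN^3\ln^2N}{\varepsilon^3}.$$

The machines in our lower bounds have $\lambda_1\le L$ and weights tending to zero. By (2) and (3), the theorem therefore also holds for the class defined by $\lambda_1\le L$ and $|W_{ij}|\le\kappa$, for fixed $\kappa>0$, provided that in (a) we assume $L+\kappa L^2/48<4$. Since $|W_{ij}|\le\lambda_1$, no bound on individual weights is needed when $L\le3.2$ or $L>4$.

Lemma 1 turns upper bounds on width into upper bounds on samples, and lower bounds on samples into lower bounds on width. So we need only bound the width from above and the number of samples from below.

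## 4 Compression of the hidden layer

### 4.1 Any temperature

In this section we prove Theorem 1(i), which with (2) gives the upper bounds in Theorem 2(b). We first write each weak unit as a mixture of stronger ones, and then round the mixture to whole units.

Let $\phi_\beta(t)=\phi(\beta+t)-\phi(\beta)-\phi'(\beta)t$. For $k\ge2$ put
$$\rho_k(y)=\frac k\pi\,\frac{\sin(\pi/k)}{\cosh2y+\cos(\pi/k)}\in(0,1].$$
The Fourier transforms of $\phi''=\operatorname{sech}^2$ and of $\rho_k$ are $\pi\xi/\sinh(\pi\xi/2)$ and $k\sinh(\pi\xi/2k)/\sinh(\pi\xi/2)$. Hence $\phi''$ is the convolution of $\rho_k$ with $k\phi''(k\,\cdot)$. This is the classical self-decomposability of the logistic law. Integrating twice gives
$$\phi_\beta(t)=\frac1{k^2}\int\phi_\gamma(kt)\,\rho_k(\beta-\gamma/k)\,d\gamma. \tag{4}$$

Take $\delta\le1/4$, and set $R=\delta/\sqrt N$ and $Y=4S_W/R^2$. Keep the units with $|w_j|>R/2$, of which there are at most $Y$. Apply (4) to every other nonzero unit with $k_j=R/|w_j|$. Up to an affine function, these units sum to
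$$\int\phi_\gamma(w\cdot s)\,d\nu(w,\gamma),$$
where $\nu$ is a positive measure supported on $|w|=R$. Its marginal in $\gamma$ has density at most $\sum_jk_j^{-2}\le Y$.

On the cube $|w\cdot s|\le\delta$, so $|\phi_\gamma(w\cdot s)|\le4\delta^2e^{-2|\gamma|}$. Restrict $\nu$ to $|\gamma|\le\ln(2+Y)$, and then approximate it by finitely many atoms $(w_l,\gamma_l)$ of masses $\pi_l\le1$. This changes $F$ by at most $2\delta^2$ uniformly, and leaves $\sum_l\pi_l\le2Y\ln(2+Y)$. The resulting law $\tilde p$ has $d_{\rm TV}(p,\tilde p)\le C\delta^2$.

We round the masses with the following theorem [11, Theorem 1.4]. Given vectors $a_l$ of norm at most $r$ and numbers $\pi_l\in[0,1]$, there are random $\xi_l\in\{0,1\}$ such that, for every vector $\theta$,
$$\mathbb E\exp\Big\langle\theta,\sum_l(\xi_l-\pi_l)a_l\Big\rangle\le e^{Cr^2|\theta|^2}. \tag{5}$$
In particular, the sum has mean zero.

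Because $\operatorname{sech}^2$ is bounded on $|\operatorname{Im}z|\le1$, we have $\phi_\gamma(t)=\sum_{n\ge2}c_n(\gamma)t^n$ with $|c_n(\gamma)|\le C$. Thus $\phi_{\gamma_l}(w_l\cdot s)=\langle a_l,\theta(s)\rangle$, where
$$a_l=\bigoplus_{n\ge2}c_n(\gamma_l)\big(2\sqrt N\,w_l\big)^{\otimes n},\qquad\theta(s)=\bigoplus_{n\ge2}\Big(\frac s{2\sqrt N}\Big)^{\otimes n}.$$
Here $|a_l|\le C\delta^2$ and $|\theta(s)|\le1$. Append a coordinate equal to $\delta^2$ to every $a_l$, which ensures $\mathbb E\sum_l\xi_l=\sum_l\pi_l$. Then apply (5) in the finite-dimensional span of the $a_l$.

For every $s$, the error $g(s)=\sum_l(\xi_l-\pi_l)\phi_{\gamma_l}(w_l\cdot s)$ satisfies $\mathbb Eg(s)=0$ and $\mathbb Ee^{g(s)}\le e^{C\delta^4}$. The law $p'\propto\tilde pe^g$ is an RBM, and Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(\tilde p\,\|\,p')=\mathbb E\big[\ln\langle e^g\rangle_{\tilde p}-\langle g\rangle_{\tilde p}\big]\le C\delta^4.$$
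By Markov's inequality, some outcome has $\mathrm{KL}\le3C\delta^4$ and $\sum_l\xi_l\le6Y\ln(2+Y)$. Pinsker's inequality and the choice $\delta^2=c\varepsilon$ finish the proof. ∎

### 4.2 Below the threshold

The previous argument needed units of norm $N^{-1/2}$, so that their inputs were small at every configuration. Below the threshold it suffices to control typical configurations, and units of norm $N^{-1/4}$ will do.

We use [12, Theorem 3]. Let an Ising model have a symmetric zero-diagonal coupling matrix $\mathbb J$ with $\lambda_{\max}(\tanh\mathbb J)<1$, and arbitrary fields. Then for every $f$,
$$\big(1-\lambda_{\max}(\tanh\mathbb J)\big)\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if,$$
where $\operatorname{Var}_i$ is the variance given all spins but the $i$th. For an RBM this eigenvalue is $\Lambda/4$. Taking $f=f(s)$ and summing out the hidden layer gives
$$(1-\Lambda/4)\operatorname{Var}_pf\le\sum_{\{s,s'\}}\min\{p(s),p(s')\}\,\big(f(s)-f(s')\big)^2, \tag{6}$$
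where the sum runs over the edges of the cube.

Equation (6) bounds the covariance of $s$ uniformly in the biases, and hence bounds the Hessian of its log-Laplace transform. So when $\Lambda\le L<4$, linear forms in $\bar s=s-\langle s\rangle_p$ are subgaussian:
$$\big\langle|w\cdot\bar s|^n\big\rangle_p\le C|w|^n\qquad(n\le6). \tag{7}$$

Equation (6) also lets us compare two laws through their local fields, in the spirit of [17]. Write $\partial_ig=\frac12(g|_{s_i=1}-g|_{s_i=-1})$. Suppose $p\propto p'e^g$, where $p'$ is an RBM with saturated singular value $\Lambda'<4$. Apply (6) to $p'$ with $f=\sqrt{p/p'}$. On an edge in direction $i$, $|f(s)-f(s')|\le\max\{f(s),f(s')\}|\partial_ig|$, so that edge contributes at most $(p(s)+p(s'))(\partial_ig)^2$. Therefore
$$d_{\rm TV}(p,p')^2\le1-\Big(\sum_s\sqrt{p(s)p'(s)}\Big)^2=\operatorname{Var}_{p'}f\le\frac{\langle|\partial g|^2\rangle_p}{1-\Lambda'/4}. \tag{8}$$

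**Construction.** Fix a constant $k$ with $(L/4)^2+5/k<1$, and put $R^2=c_1\varepsilon/\sqrt N$ with $c_1$ to be chosen. Keep the units with $|w_j|>R$. By (2) there are at most $CN/R^2$ of them.

Let $J_0$ consist of the other nonzero columns, and write these units as $\phi(\beta_j+w_j\cdot\bar s)$ by redefining their biases. The rows of $J_0$ have norm at most 2, because $|x|\le2|\tanh x|$ for $|x|\le1$. So (3) gives $\|J_0-\tanh J_0\|=o(1)$, and $\|J_0\|\le1$ for large $N$. We replace these units by two families.

The first family reproduces the cubic terms on average. Put
$$\tilde w_j=kR\,\frac{w_j}{|w_j|},\qquad\pi_j=\Big(\frac{|w_j|}{kR}\Big)^3.$$
Include the unit $\phi(\beta_j+\tilde w_j\cdot\bar s)$ when $\xi_j=1$, where the $\xi_j$ are independent Bernoulli variables of means $\pi_j$. The expected number of units is at most $N/R^2$. Their Gram matrix $\tilde\Gamma$ has $\mathbb E\tilde\Gamma\preceq I/k$, so the matrix Chernoff bound [18] gives
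$$\mathbb P\big(\|\tilde\Gamma\|\ge2/k\big)\le N(e/4)^{1/(k^3R^2)}=o(1).$$

The second family repairs the quadratic terms exactly. When $\|\tilde\Gamma\|\le2/k$, the matrix
$$Q=\sum_j\phi''(\beta_j)\big(w_jw_j^t-\xi_j\tilde w_j\tilde w_j^t\big)+\frac2kI$$
satisfies $0\preceq Q\preceq J_0J_0^t+\frac2kI$. Split each of its eigendirections into $\lceil2/R^2\rceil$ equal vectors, so that $Q=\sum_lq_lq_l^t$ with $|q_l|\le R$. Include the units $\phi(q_l\cdot\bar s)$.

Together the two families have Gram matrix at most $J_0J_0^t+\frac4kI$ and weights $o(1)$. By (3), the new machine $p'$ has
$$(\Lambda'/4)^2\le(L/4)^2+4/k+o(1),$$
so (8) applies with a constant depending only on $L$.

**Error.** Expand the removed and added units to third order in $\bar s$. The quadratic terms cancel up to a multiple of $|\bar s|^2$, which is affine on the cube. Choose the visible biases of $p'$ to cancel all affine terms. Since $\phi'''(0)=0$, we obtain $p\propto p'e^{g_3+g_4}$, where
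$$g_3=\frac16\sum_j(\pi_j-\xi_j)\,\phi'''(\beta_j)\,(\tilde w_j\cdot\bar s)^3$$
and $g_4$ is the signed sum of the Taylor remainders.

By (7), $\langle|\partial(w\cdot\bar s)^3|^2\rangle_p\le C|w|^6$. Independence then gives
$$\mathbb E\langle|\partial g_3|^2\rangle_p\le C\sum_j\pi_j(kR)^6\le CR^4\sum_j|w_j|^2\le CNR^4.$$

Next write $g_4=\sum_l\psi_l(t_l)$ with $t_l=u_l\cdot\bar s$. Here $|\psi_l'(t)|\le C|t|^3$, $|\psi_l''(t)|\le Ct^2$, $|u_l|\le kR$ and $\sum_lu_lu_l^t\preceq CI$. The ordinary gradient satisfies $|\nabla g_4|^2\le C\sum_lt_l^6$, whose mean is at most $CNR^4$ by (7). Bounding the second derivative along an edge,
$$|\partial_ig_4-\nabla_ig_4|\le C\sum_lu_{li}^2\,(t_l^2+u_{li}^2).$$
The right side has $L^2(p)$ norm at most $CR^2$. Hence $\langle|\partial g_4|^2\rangle_p\le CNR^4$.

By Markov's inequality, some outcome has $\|\tilde\Gamma\|\le2/k$, at most $CN/R^2$ units in all, and $\langle|\partial(g_3+g_4)|^2\rangle_p\le CNR^4$. For small $c_1$, (8) gives $d_{\rm TV}(p,p')\le\varepsilon$, with width $CN^{3/2}/\varepsilon$. This proves the upper bounds in Theorem 2(a). ∎

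## 5 Machines that cannot be compressed

We now show that the bounds of the previous section are attained. In both constructions a large table of signs $u$ is stored in the weights, in such a way that tables far apart give distinguishable laws.

### 5.1 Cubic interactions

Fix any $L>0$. Let $n=\lfloor N/3\rfloor$, take spins $x\in\{\pm1\}^{2n}$ and $z\in\{\pm1\}^n$, and leave any others free. Put a $D$-regular bipartite graph on the $x$ spins, where $D\asymp\sqrt n/\varepsilon$ is specified below. Let $\eta^2=c_0/D$. For a table $u\in\{\pm1\}^{nD\times n}$ and each edge $e=\{a,b\}$, set
$$\zeta_e=\frac\eta{\sqrt n}\sum_iu_{ei}z_i.$$

Attach to $e$ the four units $\phi(1+\zeta_e\pm\eta(x_a+x_b))$ and $\phi(1-\zeta_e\pm\eta(x_a-x_b))$. Their sum is exactly $\Psi(x_ax_b\zeta_e)$, where
$$\Psi(t)=\phi(1+t+2\eta)+\phi(1+t-2\eta)+2\phi(1-t).$$
Add the term $-\frac12\Psi''(0)\sum_e\zeta_e^2$ using Gaussian units. If $\|u\|\le C\sqrt{nD}$, the total Gram matrix has norm at most $Cc_0$ and all weights are $o(1)$. A small $c_0=c_0(L)$ therefore ensures $\lambda_1,\Lambda\le L$.

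Let $r$ be the remainder of $\Psi$ after its quadratic Taylor polynomial at zero. We have $\Psi'(0)\sim4\eta^2\phi'''(1)\ne0$ and $\Psi'''(0)=O(\eta^2)$, so
$$|r(t)|\le C\min\{t^2,\ \eta^2|t|^3+t^4\}.$$
For uniformly random $u$ and any fixed $(x,z)$, the variables $x_ax_b\zeta_e$ are independent and $\eta$-subgaussian, with a law that does not depend on $(x,z)$. Up to a constant, the exponent is thus $F_u=G_u+R_u$, with
$$G_u=\Psi'(0)\sum_ex_ax_b\zeta_e,\qquad R_u=\sum_e\big(r(x_ax_b\zeta_e)-\mathbb E_ur(\zeta_e)\big).$$

Norms are now taken under the uniform law on the cube. The number $\gamma=\|G_u\|_2$ does not depend on $u$, and $\gamma^2=\Psi'(0)^2nD\eta^2\asymp n/D^2$. Choose $D$ so that $101\varepsilon\le\gamma\le102\varepsilon$.

At each fixed configuration, $G_u$ is a Rademacher sum in $u$ of variance $\gamma^2$. Since $nD\eta^8\to0$, the bounds on $r$ give $\mathbb E_uR_u^2\to0$ and $\mathbb E_ue^{tR_u}\le(1+C_t\eta^8)^{nD}\to1$ for each fixed real $t$. By Cauchy–Schwarz, $\mathbb E_ue^{|F_u|/\gamma}\le2e+o(1)<6$. Markov's inequality shows that at least half of all tables satisfy
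$$\|u\|\le C\sqrt{nD},\qquad\|R_u\|_2\le\gamma^2,\qquad\big\|e^{|F_u|/\gamma}\big\|_1\le24.$$

For these tables and $\gamma\le1/4$, we have $\|e^{F_u}-1-F_u\|_2\le\|F_u^2e^{|F_u|}\|_2\le C\gamma^2$. After normalizing,
$$\|2^Np_u-1-G_u\|_2\le C\gamma^2.$$
In particular, $p_u$ has relative entropy at most $C\gamma^2$ with respect to the uniform law.

If two such tables differ in at least a quarter of their entries, then $\|G_u-G_{u'}\|_2\ge\gamma$. A polynomial of degree three on the cube satisfies $\|f\|_1\ge e^{-3}\|f\|_2$ [19, Theorem 9.22]. So for small $\varepsilon$,
$$d_{\rm TV}(p_u,p_{u'})\ge\frac\gamma{2e^3}-C\gamma^2>2\varepsilon.$$
Packing and Fano's inequality give $\mathcal N_*\ge cn^2D/\gamma^2\ge cN^{5/2}/\varepsilon^3$. With Lemma 1, this completes Theorem 2(a). ∎

### 5.2 Broken symmetry as memory

Above the threshold, spontaneous magnetization allows the machine to address a much larger table. The visible layer has three parts. The *pointer* consists of Curie–Weiss blocks, whose signs form a random address. The *relay* converts the address into one of many orthogonal patterns. A last set of hidden units reads that pattern and applies the corresponding row of the table as a field on the *output*.

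Write $T=\ln N$ and $H=\lceil2T\rceil$. We call an error *negligible* if it is smaller than every power of $1/N$.

**A switch.** Sharp hidden units act as rectifiers, as in [4]. For $f:\mathbb Z\to[-2,2]$ and linear forms $\ell,\zeta$, with $|\zeta|\le T$ on the cube, define
$$\mathcal G_f(\ell,\zeta)=\sum_{k=-H}^{H-1}\phi\Big(T^2\big(\ell-k-\tfrac12\big)+\tfrac{f(k+1)-f(k)}2\,\zeta\Big)+\tfrac{f(H)+f(-H)}2\,\zeta-T^2H^2+2H\ln2.$$
This has the form (1). The function
$$V(\ell)=T^2\Big(\sum_{k=-H}^{H-1}\big|\ell-k-\tfrac12\big|-H^2\Big)$$
is even, vanishes on $[-\frac12,\frac12]$, and satisfies $0\le V(\ell)\le2HT^2|\ell|$.

Suppose $|\ell-k|\le1/4$ for an integer $k$ with $|k|\le H$. Then every argument of $\phi$ has modulus at least $T^2/5$, and its sign does not depend on $\zeta$. Since $\phi(t)=|t|-\ln2+O(e^{-2|t|})$, the terms in $\zeta$ telescope:
$$\mathcal G_f(\ell,\zeta)=V(\ell)+f(k)\,\zeta+\text{negligible}. \tag{9}$$
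At every configuration we have
$$|\mathcal G_f|\le CT^3(1+|\ell|),\qquad\text{and}\qquad|\mathcal G_f|\le CT^3\ell^2+\text{negligible}\quad\text{if }f(0)=0. \tag{10}$$
As a quadratic form on $\mathbb R^N$, the Gram matrix of a switch is at most $C(T^5\ell^2+T\zeta^2)$.

We will use the function $\chi(k)=\cos(\pi k/4)+\sin(\pi k/4)$. It equals $\pm1$ at even integers and satisfies $\chi(k-4)=-\chi(k)$. Expanding $\prod_{j\le d}(1+i\alpha_j)/\sqrt2$ shows that every Fourier coefficient of $\chi(\sum_j\alpha_j)$ on $\{\pm1\}^d$ is $\pm2^{-d/2}$. Hence, for $\nu,\nu'\in\{\pm1\}^d$,
$$\sum_{\alpha\in\{\pm1\}^d}\chi(\alpha\cdot\nu)\,\chi(\alpha\cdot\nu')=2^d\,\mathbf 1_{\nu=\nu'}. \tag{11}$$

**The machine.** Let $K=2^d\le N/T^{10}$ with $d\ge2$ even, and let $K'=2^{d'}\asymp N/T^{21}$ with $d'$ odd. For large $N$, both $d+2$ and $d'$ are at most $H$. The indices below range over $\alpha,\nu\in\{\pm1\}^d$, $\tau\in\{\pm1\}^{d'}$ and $1\le l\le d'$. The three parts use fewer than $N$ spins, and the rest are left free.

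*Pointer.* The spins $y$ form $d+d'$ blocks of size $B=\lfloor N/(10T)\rfloor$. Fix $1<\beta_0<L^2/16$, and let $m_*>0$ solve $m_*=\tanh(\beta_0m_*)$. Using Gaussian units, include
$$F_0=\frac{\beta_0B}2\sum_{\text{blocks}}(\text{block average})^2.$$
Divide the block averages by $m_*$ and collect them into $\bar\mu\in\mathbb R^d$ and $\bar\sigma\in\mathbb R^{d'}$. Their signs $(\mu,\sigma)$ are the address.

*Relay.* The spins $x$ form cells $(l,\alpha)$, each of size $B'=\lfloor N/(KT^{10})\rfloor$, so that $KB'\asymp N/T^{10}$. Let $\bar x_{l\alpha}$ be the cell averages. Include
$$F_1=B'\sum_{l,\alpha}\mathcal G_{\chi(\cdot-2)}\big(\ell_{l\alpha},\ \bar x_{l\alpha}/T\big),\qquad\ell_{l\alpha}=\alpha\cdot\bar\mu+2\bar\sigma_l.$$
The factor $B'$ means $B'$ copies of each switch.

*Output.* The spins $z$ form $P=\lfloor N/(4K')\rfloor$ groups of size $K'$. Assign to each $\nu$ a group $z^{(\nu)}$, using each group at most $\lceil K/P\rceil$ times. The table has one row $u(\nu,\tau)\in\{\pm1\}^{K'}$ for each pair $(\nu,\tau)$. Define
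$$m_{l\nu}=\frac{\sum_\alpha\chi(\alpha\cdot\nu)\,\bar x_{l\alpha}}{K\tanh(1/T)},\qquad\ell'_{\nu\tau}=\sum_l\tau_l\,m_{l\nu},\qquad\zeta_{\nu\tau}=\frac1{K'^{3/2}}\sum_{\tau'}\chi(\tau\cdot\tau')\,u(\nu,\tau')\cdot z^{(\nu)}.$$
Let $\chi_0$ agree with $\chi$ except that $\chi_0(0)=0$, and include
$$F_2=\sum_{\nu,\tau}\mathcal G_{\chi_0}(\ell'_{\nu\tau},\zeta_{\nu\tau}).$$
The machine is $p_u\propto e^{F_0+F_1+F_2}$.

Call $u$ *admissible* if two conditions hold. First, every coefficient of every $\zeta_{\nu\tau}$ has modulus at most $T/K'$, so that $|\zeta_{\nu\tau}|\le T$. Second, the rows belonging to each group form a matrix of squared norm at most $C\lceil K/P\rceil K'$. By (11), Hoeffding's inequality and the bound for random sign matrices, a fraction $1-o(1)$ of tables are admissible. We use only these.

**Singular values.** For real vectors $y,x,z$, orthogonality and (11) give
$$B'\sum_{l,\alpha}\ell_{l\alpha}^2\le\frac{C|y|^2}{T^8},\qquad B'\sum_{l,\alpha}\frac{\bar x_{l\alpha}^2}{T^2}\le\frac{|x|^2}{T^2},$$
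$$\sum_{\nu,\tau}\ell_{\nu\tau}'^{\,2}=\frac{K'\sum_{l,\alpha}\bar x_{l\alpha}^2}{K\tanh^2(1/T)}\le\frac{C|x|^2}{T^9},$$
$$\sum_{\nu,\tau}\zeta_{\nu\tau}^2=\frac1{K'^2}\sum_{\nu,\tau}\big(u(\nu,\tau)\cdot z^{(\nu)}\big)^2\le\frac{C|z|^2}{T^{10}}.$$
So the switches together have a Gram matrix of norm $O(1/T)$. The whole machine has $\|\Gamma\|\le\beta_0+o(1)$ and weights $o(1)$, and (3) gives $\lambda_1,\Lambda\le L$.

The quadratic forms in $y$ have rank at most $d+d'$, and those in $x$ have rank at most $d'K$. The form $\sum\zeta_{\nu\tau}^2$ has trace exactly $K$. Consequently
$$\sum_i\lambda_i^2\le CTK. \tag{12}$$

**The address is transmitted.** On the cube, $|\ell_{l\alpha}|\le CT$ and $\sum\ell_{\nu\tau}'^{\,2}\le CT^3K'$. By (10),
$$|F_1|\le CN/T^5,\qquad|F_2|\le CN/T^{15}. \tag{13}$$

Let $\mathcal A_1$ be the event that each coordinate of $(\bar\mu,\bar\sigma)$ is within $1/(4H)$ of its sign. The Curie–Weiss free energy has nondegenerate global minima at $\pm m_*$. By Stirling's formula, $\mathcal A_1$ fails with probability at most $e^{-cB/T^2}\le e^{-c'N/T^3}$ under $F_0$ alone. By (13), its failure probability under $p_u$ is still negligible.

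On $\mathcal A_1$, equation (9) and $\chi(k-4)=-\chi(k)$ give
$$F_1=B'\sum_{l,\alpha}\Big(V(\ell_{l\alpha})+\frac{\sigma_l\,\chi(\alpha\cdot\mu)}T\,\bar x_{l\alpha}\Big)+\text{negligible}. \tag{14}$$
Condition on $y\in\mathcal A_1$ and on $z$. Without $F_2$ and the negligible term, the relay spins would be independent with fields $\pm1/T$. By (11), the mean of $m_{l\nu}$ would be $\sigma_l\mathbf 1_{\nu=\mu}$.

Let $\mathcal A_2$ be the event that every $m_{l\nu}$ is within $1/(4H)$ of this value. Each $m_{l\nu}$ is an average of $KB'$ terms of size $O(T)$. Hoeffding's inequality therefore bounds the failure probability under the independent law by $e^{-cN/T^{14}}$. Restoring $F_2$ multiplies it by at most $e^{CN/T^{15}}$. Thus $\mathcal A=\mathcal A_1\cap\mathcal A_2$ fails with negligible probability under $p_u$.

On $\mathcal A$, the form $\ell'_{\nu\tau}$ is within $1/4$ of $(\tau\cdot\sigma)\mathbf 1_{\nu=\mu}$. The integer $\tau\cdot\sigma$ is odd, and so is nonzero. Equations (9) and (11) give
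$$F_2=\sum_{\nu,\tau}V(\ell'_{\nu\tau})+\frac{u(\mu,\sigma)\cdot z^{(\mu)}}{\sqrt{K'}}+\text{negligible}. \tag{15}$$

Let $q_u$ be the law obtained by restricting to $\mathcal A$ and dropping the negligible terms in (14) and (15). Then $d_{\rm TV}(p_u,q_u)$ is negligible. Under $q_u$, given $(y,x)$, the output spins are independent, with fields $u(\mu,\sigma)/\sqrt{K'}$ on the group $z^{(\mu)}$ and zero elsewhere. Their partition function depends on neither the table nor the address. So the law of $(y,x)$ under $q_u$ does not depend on $u$.

**The address is uniform.** Consider two operations. The first flips the pointer block of $\sigma_l$ together with all relay cells $(l,\cdot)$. The second flips the pointer block of $\mu_j$ and exchanges relay cells whose indices $\alpha$ differ only in coordinate $j$.

Each operation preserves $\mathcal A$, $F_0$ and the term of (14) that is linear in $x$. Each permutes the forms $\ell_{l\alpha}$ up to sign, and also permutes the forms $\ell'_{\nu\tau}$. As $V$ is even, each preserves the law of $(y,x)$ under $q_u$. These operations act transitively on the $KK'$ addresses, so the address is uniform.

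**Counting.** Take as reference the law with the same $(y,x)$ marginal and independent uniform output. Every $q_u$ has relative entropy at most $1/2$ with respect to it.

Suppose two tables differ in at least a quarter of their entries. Then at least a seventh of their rows differ in at least $K'/8$ places. For such a row, test the sign of $\sum_iu_iz_i$ over the places that differ. By the central limit theorem, this test separates the two conditional laws by at least $\mathbb P(|Z|\le8^{-1/2})-o(1)>0.27$, where $Z$ is standard normal. Hence
$$d_{\rm TV}(q_u,q_{u'})>0.27/7>1/30.$$

A table has $KK'^2$ entries. Apply packing and Fano's inequality to the $q_u$, and note that $N^3$ samples distinguish $p_u$ from $q_u$ only with negligible advantage. It follows that learning the machines $p_u$ to accuracy $1/60$ requires at least $cKK'^2$ samples.

Finally, given $S\in[T^2,N]$, choose the largest permitted $K$ for which the bound (12) is at most $S$. Then $K\ge cS/T^{10}$, and at least $cN^2S/T^{52}$ samples are required. If every $p_u$ were within $1/240$ of an RBM of width at most $NS/T^{54}$, Lemma 1 would learn them from $CN^2S/T^{53}$ samples, a contradiction. This proves Theorem 1(ii). Taking $S=N$ gives the lower bounds in Theorem 2(b). ∎

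## 6 Discussion

The results bear on three points raised in [1].

* **Layer sizes.** The rule $M\le N$ does restrict what an RBM can represent. Under any fixed bound on the singular values, however small, some machines need about $N^{3/2}$ hidden units. Width much beyond $N^2$ adds nothing at fixed accuracy.
* **Regularizers.** An L2 penalty controls $\sum_i\lambda_i^2$. By Theorem 1, it therefore controls the useful width, whatever the actual size of the hidden layer. With Lemma 1, it controls the sample complexity as well.
* **Symmetry breaking.** In Section 5.2, only $O(\ln N)$ singular values lie above 4, and all the others tend to zero. These few symmetry-broken modes are enough to raise the useful width from $N^{3/2}$ to $N^2$.

Our results have limits. They concern worst-case machines and do not say which machines training produces. The estimator of Lemma 1 is not claimed to be efficient, and we have not optimized the powers of $\ln N$. At $L=4$ exactly, we know only that the width exponent lies between $3/2$ and $2$. For $3.2<L<4$, we have not proved the upper bounds of Theorem 2(a) under the sole assumption $\lambda_1\le L$. There we need either the saturated singular value or the stated bound on individual weights.

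## 7 Conclusions

We asked how many hidden units an RBM can use once its singular values are bounded. At fixed accuracy and up to logarithms, $N\sum_i\lambda_i^2$ units always suffice, and at small error this cannot be improved for $\ln^2N\le\sum_i\lambda_i^2\le N$. Under a fixed bound on the saturated singular value, the useful width is $N^{3/2}$ below 4 and $N^2$ above it, and the sample complexity is $N^{5/2}$ and $N^3$ respectively. The critical value found in the Gaussian approximation thus marks a change in the exact binary model. How the exponent crosses from $3/2$ to $2$ in a shrinking window around that value remains open.
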